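# A COMPUTATIONAL THRESHOLD FOR LEARNING GAUSSIAN GRAPHICAL MODELS FROM GLAUBER DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove a computational-statistical gap, in the low-degree model, for learning Gaussian graphical models from a fully observed Glauber trajectory. On a family of $d$-variable models with degree below $k$ and edge strength $\alpha$, exhaustive search recovers the graph from observation time $O(\alpha^{-2}\log d)$. On the same family, low-degree estimators cannot predict an edge at time $k^{1-\varepsilon}/\alpha$. This holds even when each term of the estimator is an arbitrary function of the paths of $k^{\varepsilon/8}$ coordinates. For small constant $\alpha$ and $d=\mathrm{poly}(k)$, the gap is exponential. The threshold is sharp: we give a polynomial-time algorithm that learns every sparse model from a stationary trajectory of length $\widetilde O(k/\alpha+1/\alpha^2)$, regardless of mixing time and condition number. The previous polynomial-time bound, which allows any initial state, was $\widetilde O(k^2/\alpha^2)$.

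## 1 INTRODUCTION

Data can determine the dependencies among many variables long before any known efficient algorithm can find them. One reason to study learning from dynamics is that watching a system evolve may remove this obstacle. We ask how far it does so for Gaussian graphical models (GGMs).

A GGM on $[d]=\{1,\dots,d\}$ is a law $\mathcal N(0,\Theta^{-1})$, whose graph joins $i\ne j$ when $\Theta_{ij}\neq0$. It is *$(\alpha,k)$-sparse* if all degrees are at most $k$ and every edge satisfies $|\Theta_{ij}|\ge\alpha\sqrt{\Theta_{ii}\Theta_{jj}}$. In Glauber dynamics, each coordinate has its own rate-one Poisson clock and is redrawn from its conditional law whenever that clock rings. The learner sees the initial state and every update up to time $T$.

> *Problem* 1 (The price of efficient learning). How long must a Glauber trajectory be observed before its graph can be recovered efficiently? Can the trajectory determine the graph much earlier?

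With independent samples, exhaustive search succeeds from $O(k\alpha^{-2}\log d)$ observations (Misra et al., 2020). Low-degree evidence indicates that efficient algorithms need nearly $k^2$, even for constant $\alpha$ (Kelner et al., 2024).

For trajectories, Shen et al. (2026) gave a polynomial-time algorithm with $T=\widetilde O(k^3\alpha^{-5})$ and proved the lower bound $\Omega(\alpha^{-2}\log d)$. Anonymous (2026) obtained $\widetilde O(k^2\alpha^{-2})$ in polynomial time and $\widetilde O(k\alpha^{-2})$ by exhaustive search, and left the optimal degree dependence open. We answer both parts of Problem 1 for stationary trajectories, with hardness measured in the low-degree model.

### 1.1 Results

Suppose $k$ divides $d$. In the *clique-partition model*, we split $[d]$ uniformly at random into blocks of size $k$. The precision matrix is block diagonal, with every block equal to

$$(1-\alpha)I+\alpha\mathbf 1\mathbf 1^\top. \tag{1}$$

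The trajectory starts from stationarity. This model is $(\alpha,k)$-sparse. Its smallest precision eigenvalue is $1-\alpha$, so slow mixing plays no role. Let $\chi$ be the indicator that $\{1,2\}$ is an edge.

Write $Y_i$ for the whole path of coordinate $i$: its initial value, update times, and new values. An estimator has *coordinate degree* at most $D$ if

$$f=\sum_{S\subseteq[d],\ |S|\le D}f_S\big((Y_i)_{i\in S}\big)$$

for bounded measurable functions $f_S$. Our bound passes to $L^2$ limits, so it also covers square-integrable $f_S$. The local tests of Shen et al. (2026) and Anonymous (2026) have coordinate degree two. The class also contains the entries of low-degree polynomials in any matrix of pairwise statistics, as used by spectral methods.

**Theorem 1.1** (Low-degree lower bound). *There are universal constants $c,C>0$ with the following property. Fix $\varepsilon\in(0,1)$ and let $k$ be sufficiently large in terms of $\varepsilon$. If*

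$$1/k\le\alpha\le c\varepsilon,\qquad d\ge k^{C/\varepsilon},\qquad D\le k^{\varepsilon/8},\qquad T\le k^{1-\varepsilon}/\alpha,$$

*then, in the clique-partition model, every $f$ of coordinate degree at most $D$ satisfies*

$$\mathbb E(f-\chi)^2\ge(1-1/k)\,\mathbb E\chi^2.$$

The estimator $f=0$ already has error $\mathbb E\chi^2$. The obstruction is not a lack of information, as the next theorem shows.

**Theorem 1.2** (Exhaustive search). *Let $k\ge2$ and $0<\alpha<1$. For every partition and every initial state, least squares over partitions recovers the graph with probability at least $1-\delta$ whenever*

$$T\ge C\alpha^{-2}\log(d/\delta).$$

For fixed $\varepsilon$ and $\alpha\le c\varepsilon$, and $d$ a suitable power of $k$, the graph is therefore determined at time $O(\log k)$ but hidden from low-degree estimators until time $k^{1-\varepsilon}$. An efficient algorithm reaches this barrier on every sparse model.

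**Theorem 1.3** (Learning at the threshold). *There is a polynomial-time algorithm that, given $k,\alpha,\delta$, recovers the graph of any $(\alpha,k)$-sparse GGM with probability at least $1-\delta$ from a stationary trajectory observed for time*

$$T=O\left(\Big(\frac k\alpha+\frac1{\alpha^2}\Big)\log^{12}\frac{2d}{\alpha\delta}\right).$$

When $\alpha\le1/k$, the second term dominates, and it is necessary for all algorithms by Shen et al. (2026). When $\alpha\ge1/k$, the first term dominates, and Theorem 1.1 matches it up to $k^\varepsilon$ and logarithms. On the clique-partition model, a test of coordinate degree two attains this rate (Remark E.2).

Theorem 1.1 is unconditional for its class of estimators. Like other low-degree bounds, it is evidence rather than proof of hardness for all polynomial-time algorithms (Holmgren & Wein, 2021). It also applies to learners that must handle arbitrary initial states. Theorem 1.3 uses stationarity, and we do not know whether its rate is attainable from every initial state.

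**Ideas behind the proofs.** A clique acts on each member through its sum, which decorrelates in time about $1/(k\alpha)$. A few members therefore look almost independent until time $k/\alpha$. We prove a general result that turns such local near-independence into a low-degree bound for finding a hidden partition. For the algorithm, we apply a Newton correction to the covariance of short increments. Each round halves the error, which lets the next round use windows twice as long.

### 1.2 Related work

**Learning from dynamics.** This subject began with Ising models (Bresler et al., 2018). Gaitonde et al. (2025) showed that trajectories remove the noisy-parity obstruction for higher-order Markov random fields. The Gaussian case was introduced by Tirukkonda et al. (2026) and studied further by Tirukkonda & Dasarathy (2026), whose algorithms search over neighborhoods. We know of no published lower bound for Gaussian trajectories that grows with $k$.

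Table 1: Observation times for $(\alpha,k)$-sparse GGMs.

| Result | Observation time | Start | Computation |
|---|---|---|---|
| Shen et al. | $\widetilde O(k^3\alpha^{-5})$ | Arbitrary | Polynomial |
| Anonymous: local | $\widetilde O(k^2\alpha^{-2})$ | Arbitrary | Polynomial |
| Anonymous: subset | $\widetilde O(k\alpha^{-2})$ | Arbitrary | $d^{O(k)}\mathrm{poly}(T)$ |
| Theorem 1.3 | $\widetilde O(k\alpha^{-1}+\alpha^{-2})$ | Stationary | Polynomial |
| Shen et al.: lower bound | $\Omega(\alpha^{-2}\log d)$ | Stationary | Unrestricted |
| Theorem 1.1: lower bound | $k^{1-\varepsilon}\alpha^{-1}$ | Stationary | Low degree |

**Low-degree lower bounds.** We use the estimation framework of Schramm & Wein (2022) and the notion of coordinate degree from Hopkins (2018) and Kunisky (2025). Equicorrelated cliques appear in the statistical lower bounds of Wang et al. (2010). A single such clique is a sparse negative spike, the hard instance of Kelner et al. (2024) and Buhai et al. (2024) for independent samples.

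The closest result on partitions is that of Kothari et al. (2023), for disjoint cliques covering a random graph. Like Sohn & Wein (2025), we bound the norm of an estimator from below by expanding it in underlying independent variables. In their graph models, the observations are independent given the hidden labels. Here the paths within a block remain dependent, and we expand in entire blocks.

**Debiasing.** Our Newton correction is a dynamical version of the de-sparsified precision estimator of Janková & van de Geer (2015). Its analysis uses the potential for randomized coordinate descent from Nesterov (2012).

## 2 TECHNICAL OVERVIEW

### 2.1 The lower bound

**Why every vertex belongs to a clique.** The independent-sample construction hides one clique among isolated vertices. Dynamics defeats it. Consecutive values of a clique vertex have correlation of order $\alpha$, whereas those of an isolated vertex are independent. Each member can thus be recognized from its own path in time $\widetilde O(\alpha^{-2})$. Covering all vertices by cliques removes this signal, but it also removes the product background on which the usual low-degree calculation rests.

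**What a few paths reveal.** Let $s$ be the sum of a clique. An update of its vertex $i$ satisfies

$$x_i(\tau)-\alpha x_i(\tau-)=\xi_\tau-\alpha s(\tau-), \tag{2}$$

where $\xi_\tau$ is fresh standard Gaussian noise. A set of $m$ members can predict its next update only by predicting $s$. The remaining members keep moving $s$, and we bound the resulting loss of predictability by an energy-dissipation identity. The total predictable variance is of order $m^2T\alpha/k$ in expectation. We deduce that, with high probability, the joint density of any few paths is at most $M^m$ times the product of their marginal densities, where $M=\mathrm{poly}(k)$.

**Other cliques as a source of independent paths.** We compare the case in which vertices 1 and 2 share a clique with the case in which they do not. To imitate the first case within the second, we reweight vertices in $n$ distinct background cliques. With $q=d/k$ cliques available, averaging over these choices reduces the norm of the weight by about $q^{-n/2}$.

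Reweighting a vertex also disturbs the rest of its clique. We cancel the first-order disturbance by inverting the covariance operator of additive statistics. All other disturbances have higher degree, so a downward induction from $D$ controls them once $q\ge\mathrm{poly}(M)$.

### 2.2 The algorithms

**Least squares over partitions.** A general neighborhood takes about $k\log d$ bits to describe. In a partition, a misplaced vertex takes only $O(\log d)$ bits, and it raises the residual sum of squares by at least a constant times $\alpha^2T$. This gives Theorem 1.2.

**A Newton step on increments.** Normalize $\Theta$ to have unit diagonal. At stationarity,

$$\Gamma(u):=\tfrac12\mathbb E\big[(x(u)-x(0))(x(u)-x(0))^\top\big]=\Theta^{-1}(I-e^{-u\Theta}). \tag{3}$$

Hence $0\preceq\Gamma(u)\preceq uI$, however ill-conditioned $\Theta$ is. Moreover, $\Gamma\Theta+\Gamma'=I$ and $\Gamma'\Theta+\Gamma''=0$. For a current estimate $B=\Theta+\Delta$, these identities give

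$$B^\top\Gamma B+B^\top\Gamma'+\Gamma'B+\Gamma''=B+B^\top-\Theta+\Delta^\top\Gamma\Delta. \tag{4}$$

Suppose each column of $\Delta$ has at most $k$ nonzero entries, all bounded by $\rho$. The last term of (4) then has entries at most $uk\rho^2$. Windows of length $w\asymp\min\{1,1/(k\rho)\}$ make it a small fraction of $\rho$. Two given coordinates both update in about $wT$ windows, so the sampling error is about $(wT)^{-1/2}$. Halving the error therefore takes time $\widetilde O(k/\rho+\rho^{-2})$, and we stop at $\rho\asymp\alpha$.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendices C, D, and E prove Theorems 1.1, 1.2, and 1.3, respectively.

## A PRELIMINARIES

**Notation.** Constants $c,C$ and those hidden by $\lesssim$ are universal. We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The schedule of all clocks is $\sigma$, and $\sigma_i$ is the clock of coordinate $i$.

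In the proofs, $\Theta$ has unit diagonal. Put

$$r(t)=\Theta x(t),\qquad A_j=I-e_je_j^\top\Theta,\qquad \mathcal E(a)=a^\top\Theta a.$$

An update of $j$ at time $\tau$ maps $x$ to $A_jx+\xi_\tau e_j$, so $r_j(\tau)=\xi_\tau$. Direct calculation gives

$$A_je_j=0,\qquad A_j^\top\Theta=\Theta A_j,\qquad \mathcal E(A_ja)=\mathcal E(a)-(\Theta a)_j^2. \tag{5}$$

Let $K_{s,t}$ be the product of the $A_j$ over updates in $(s,t]$, with later updates on the left. Since $\sum_j(A_j-I)=-\Theta$, we have $\mathbb EK_{s,t}=e^{-(t-s)\Theta}$, which proves (3).

**Fact A.1** (Moment inequalities). *Let $p\ge2$.*

1. *A càdlàg martingale $X$ started at zero satisfies $\|\sup_{s\le t}|X_s|\|_p\le p\|[X]_t^{1/2}\|_p$ (Burkholder, 1988).*
2. *A polynomial $X$ of degree at most two in jointly Gaussian variables satisfies $\|X\|_p\le p\|X\|_2$ (Janson, 1997, Chapter 5).*
3. *Independent variables satisfy $\|\sum_b(X_b-\mathbb EX_b)\|_p\le2\sqrt p\,\|(\sum_bX_b^2)^{1/2}\|_p$, by symmetrization and Khintchine's inequality.*
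4. *A Poisson or binomial variable satisfies $\|N\|_p\lesssim\mathbb EN+p$.*

We also use Markov's inequality in the form $\mathbb P(|X|>e\|X\|_p)\le e^{-p}$.

**Lemma A.2** (Conditioning on clocks). *Start from stationarity and condition on $\sigma$.*

1. *The trajectory is Gaussian, and every state has law $\mathcal N(0,\Theta^{-1})$.*
2. *Read backward from any time, it is a stationary trajectory with the reversed schedule. Its innovation at an update $\tau$ of $i$ is $\xi^*_\tau=r_i(\tau-)$.*
3. *For $s\le t$, $\operatorname{Cov}(x(t),r_i(s))=K_{s,t}e_i$. For $\tau\le t$, $\xi^*_\tau$ is uncorrelated with $x(t)$.*

*Proof.* Each update is linear with Gaussian noise and is reversible for $\mathcal N(0,\Theta^{-1})$. This gives the first two claims. The third follows from $\operatorname{Cov}(x(s),r_i(s))=e_i$ and $A_ie_i=0$. □

**Lemma A.3** (Noiseless dynamics). *Let $a(t)=K_{0,t}a$ for a fixed vector $a$. For every integer $p\ge2$,*

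$$\Big\|\int_0^\infty\|\Theta a(t)\|^2\,dt\Big\|_p\le p\,\mathcal E(a). \tag{6}$$

*If $a=e_i$, then also*

$$\Big\|\sup_{t\ge0}(1+t)\,\mathcal E(a(t))\Big\|_p\lesssim p^2. \tag{7}$$

*Proof.* By (5), $\mathcal E(a(t))$ is nonincreasing, with drift $-\|\Theta a(t)\|^2$. Given the past at any time, the remaining part of the integral in (6) therefore has expectation at most $\mathcal E(a)$. Write the $p$th power of the integral as $p!$ times an integral over ordered times, and integrate from last to first. This bounds the $p$th moment by $p!\,\mathcal E(a)^p$.

For (7), put

$$Z_t=\|a(t)\|^2+\mathcal E(a(t))+2\int_0^t\mathcal E(a(s))\,ds.$$

An update of $j$ changes $Z$ by $-2a_j(\Theta a)_j$. These changes sum over $j$ to $-2\mathcal E(a)$, so $Z$ is a martingale. It starts at 2 and is bounded on each finite horizon.

Let $Z^*$ be its supremum on such a horizon. By (5), the values $(\Theta a)_j^2$ at the updates sum to at most one, so $[Z]\le4Z^*$. Fact A.1 gives $\|Z^*\|_p\le2+2p\|Z^*\|_p^{1/2}$, and hence $\|Z^*\|_p\le4+4p^2$. Finally, monotonicity gives $(1+t)\mathcal E(a(t))\le Z_t$. Let the horizon tend to infinity. □

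The next lemma is a vector form of an inequality of Guo & Zhang (2022).

**Lemma A.4** (Additive Gaussian statistics). *Let $X_1,\dots,X_k$ be jointly Gaussian vectors whose nonsingular covariance is at least $\gamma$ times its block diagonal. For square-integrable $g_i$,*

$$\operatorname{Var}\sum_ig_i(X_i)\ge\gamma\sum_i\operatorname{Var}g_i(X_i).$$

*Proof.* Whiten each $X_i$, so that the covariance $\Omega$ has $\Omega_{ii}=I$ and $\Omega\succeq\gamma I$. In Hermite degree $n\ge1$, the covariance form of the functions is the block matrix $(\Omega_{ij}^{\otimes n})_{ij}$. Subtracting $\gamma I$ leaves the blocks $(\Omega-\gamma I)_{ij}\otimes\Omega_{ij}^{\otimes(n-1)}$. They form a principal submatrix of $(\Omega-\gamma I)\otimes\Omega^{\otimes(n-1)}\succeq0$. Sum over $n$. □

## B ALGORITHM PSEUDOCODE

**Algorithm 1** Least squares over partitions

1. For each partition of $[d]$ into blocks of size $k$, form its precision matrix $\Theta'$ from (1).
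2. Compute $\mathcal R(\Theta')=\sum_{\tau\le T}(\Theta'x(\tau))_{i_\tau}^2$, where $i_\tau$ is the coordinate updated at time $\tau$.
3. Return a partition minimizing $\mathcal R$.

**Increment statistics.** For a window length $w\le1$, let $n=\lfloor T/w\rfloor$ and define

$$y_b(u)=x(bw+u)-x(bw),\qquad \widehat\Gamma(u)=\frac1{2n}\sum_{b=0}^{n-1}y_b(u)y_b(u)^\top\quad(0\le u\le w).$$

Let $\phi(u)=30u^2(w-u)^2/w^5$, a probability density on $[0,w]$, and set

$$G_m=(-1)^m\int_0^w\phi^{(m)}(u)\,\widehat\Gamma(u)\,du\qquad(m=0,1,2). \tag{8}$$

**Algorithm 2** Structure learning with growing windows

1. Set $B=I$. Let $v_i$ be the sum of the squared jumps of coordinate $i$, divided by $2T$.
2. For $\rho=1,\frac12,\frac14,\dots$, ending with the first $\rho\le\alpha$:
   - Set $w=\min\{1,1/(64k\rho)\}$ and compute (8).
   - Set $Q=B^\top G_0B+B^\top G_1+G_1B+G_2$.
   - For all $i\ne j$, set $S_{ij}=v_jB_{ji}+v_iB_{ij}-Q_{ij}$.
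   - Let $\widehat E=\{\{i,j\}:|S_{ij}|>(\rho/4)\sqrt{v_iv_j}\}$.
   - For all $i\ne j$, set $B_{ji}=S_{ij}/v_j$ if $\{i,j\}\in\widehat E$, and $B_{ji}=0$ otherwise.
3. Return $\widehat E$.

The algorithm declares failure if some $v_i$ is zero.

**Computational complexity.** The matrix $\widehat\Gamma(u)$ is piecewise constant, with at most one breakpoint per update, so (8) can be evaluated exactly. Each of the $O(\log(2/\alpha))$ rounds takes a number of arithmetic operations polynomial in $d$, $T$, and the number of updates.

## C PROOF OF THE LOW-DEGREE LOWER BOUND

### C.1 Hidden partitions with bounded densities

Let $P$ be an exchangeable law on $\mathcal Y^k$, where $\mathcal Y$ is a standard Borel space. Its *hidden-partition model* splits $d=qk$ vertices uniformly into $q$ blocks of size $k$ and draws the blocks independently from $P$. Let $\chi$ indicate that vertices 1 and 2 share a block.

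Write $\mu$ for the one-coordinate marginal of $P$, and $L_m$ for the density of $m$ coordinates with respect to $\mu^{\otimes m}$. For a function $g$ on $\mathcal Y$, put $g^+=\sum_{i=1}^kg(Y_i)$.

**Proposition C.1.** *Let $1\le D\le k-2$, $M\ge\max\{k,1000\}$, and $q\ge M^{15}$. Suppose*

$$L_m\le M^m\quad(m\le D+2),\qquad \operatorname{Var}_Pg^+\ge M^{-1}\operatorname{Var}_\mu g\quad(g\in L^2(\mu)).$$

*Then every $f$ of coordinate degree at most $D$ satisfies $\mathbb E(f-\chi)^2\ge(1-32M^4/q)\,\mathbb E\chi$.*

*Proof.* Let $\mathbb E_0$ and $\mathbb E_1$ condition on $\chi=0$ and $\chi=1$. We will show that

$$|\mathbb E_1f|\le4M^2(\mathbb E_0f^2)^{1/2}. \tag{9}$$

This suffices. Indeed, with $\pi=\mathbb E\chi\le1/q$,

$$\mathbb E(f-\chi)^2\ge\pi-2\pi\mathbb E_1f+(1-\pi)\mathbb E_0f^2\ge\pi-\frac{16M^4\pi^2}{1-\pi}.$$

*An algebra of configurations.* Averaging over permutations of $\{3,\dots,d\}$ preserves $\mathbb E_1f$ and cannot increase $\mathbb E_0f^2$. We may thus assume that $f$ is symmetric in these coordinates. Fix $Y_1=y$ and $Y_2=y'$. The Hoeffding decomposition with respect to $\mu$ gives the pointwise identity

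$$f=\sum_{S\subseteq\{3,\dots,d\},\ |S|\le D}f_{|S|}(Y_S),$$

where each $f_m$ is bounded, symmetric, and centered in each argument.

Consider formal sums $\nu=\nu_0+\dots+\nu_D$, where $\nu_m$ is a finite symmetric signed measure on $\mathcal Y^m$. Multiply them by the symmetrized tensor product, discarding degrees above $D$. This is a commutative algebra in which every element with constant term one is invertible. Define

$$\ell(\nu)=\sum_m\int f_m\,d\nu_m,\qquad \Pi(S)=\prod_{i\in S}\big(1+(\delta_{Y_i}-\mu)\big).$$

Then $f=\ell(\Pi(\{3,\dots,d\}))$.

Let $H$ be the mean-zero subspace of $L^2(\mu)$. Call $\nu$ *$\kappa$-bounded* if each $\nu_j$ has a density in $H^{\otimes j}$ of norm at most $\kappa^j$. The product of a $\kappa$-bounded and a $\kappa'$-bounded element is $(\kappa+\kappa')$-bounded. If $\nu_0=1$ and $\nu$ is $\kappa$-bounded, then $\nu^{-1}$ is $2\kappa$-bounded, because $j\ge1$ has $2^{j-1}$ compositions.

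For a single block with law $P$, put

$$G=\mathbb E\,\Pi([k]),\qquad G_y=\mathbb E[\Pi([k]\setminus\{1\})\mid Y_1=y],$$

$$G_{y,y'}=L_2(y,y')\,\mathbb E[\Pi([k]\setminus\{1,2\})\mid Y_1=y,\ Y_2=y'].$$

Centering and symmetrization are orthogonal projections, and there are at most $M^j$ subsets of size $j$. Hence $G$ and $M^{-2}G_{y,y'}$ are $M^2$-bounded, and $G_y$ is $M^3$-bounded, for almost all $y,y'$. Define

$$\widehat\ell(\nu)=\ell(G_yG_{y'}G^{q-2}\nu),\qquad N^2=\mathbb E_0[f^2\mid Y_1=y,\ Y_2=y'].$$

Let $a_n$ be the norm of $\widehat\ell$ on $H^{\otimes n}$, where tensors are symmetrized before evaluation. It is finite, and it is zero for $n>D$.

*Expansion in background blocks.* Under $\chi=0$, let $C_1,\dots,C_{q-2}$ be the blocks containing neither 1 nor 2. Averaging over the unmarked members of the other two blocks replaces $f$ by $\ell(G_yG_{y'}\prod_b\Pi(C_b))$. This is a function of independent blocks, and its order-$n$ Hoeffding kernel is

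$$h_n(C_1,\dots,C_n)=\widehat\ell\Big(\prod_{b=1}^n\big(G^{-1}\Pi(C_b)-1\big)\Big).$$

Orthogonality and Jensen's inequality give

$$\|h_n\|_2\le\binom{q-2}{n}^{-1/2}N\le\Big(\frac D{q-2}\Big)^{n/2}N\qquad(n\le D). \tag{10}$$

*Inverting the first-order term.* Define $V$ on $H$ by $\langle g,Vg'\rangle=\operatorname{Cov}_P(g^+,(g')^+)$. By assumption, $V\succeq M^{-1}I$. The map $Ju=(V^{-1}u)^+$ from $H$ to $L^2(P)$ therefore has norm at most $M^{1/2}$. Put

$$\Psi u=G^{-1}\,\mathbb E[(Ju)\,\Pi([k])]=\sum_{j\ge1}\Psi_ju,$$

where $\Psi_ju$ has degree $j$. The constant term vanishes because $\mathbb EJu=0$. Also $\Psi_1=I$, because $\mathbb E[(Ju)g^+]=\langle u,g\rangle$.

For $|S|=j$ and $\varphi\in H^{\otimes j}$, Cauchy–Schwarz gives

$$|\mathbb E[(Ju)\varphi(Y_S)]|\le\|Ju\|_2\,M^{j/2}\|\varphi\|.$$

Thus $\Psi u$ is $M^{1/2}\|u\|$ times a $3M^2$-bounded element. It follows that $\|\Psi_j\|\le(9M^5)^{j-1}$ for every $j\ge1$.

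For $u\in H^{\otimes n}$ with $n\ge1$,

$$\langle h_n,J^{\otimes n}u\rangle=\sum_{j_1,\dots,j_n\ge1}\widehat\ell\big((\Psi_{j_1}\otimes\cdots\otimes\Psi_{j_n})u\big).$$

This holds for elementary tensors by independence, and in general by linearity and continuity. The term with every $j_b=1$ is $\widehat\ell(u)$. At most $D^j$ terms have total degree $n+j$. With $\rho=(MD/(q-2))^{1/2}$, equation (10) gives

$$a_n\le\rho^nN+\sum_{j\ge1}(9DM^5)^ja_{n+j}.$$

Our assumptions imply $9DM^5\rho\le1/3$. Downward induction gives $a_n\le2\rho^nN$ for $n\ge1$. Also $a_0\le N$ by (10).

*Comparison.* Under $\chi=1$ there are $q-1$ background blocks, so

$$L_2(y,y')\,\mathbb E_1[f\mid y,y']=\ell(G_{y,y'}G^{q-1})=\widehat\ell\big(G_{y,y'}\,G\,G_y^{-1}G_{y'}^{-1}\big).$$

The last argument is $M^2$ times a $6M^3$-bounded element. The absolute value is therefore at most $2M^2N\sum_n(6M^3\rho)^n\le4M^2N$. Integrating against $\mu^{\otimes2}$, which is the law of $(Y_1,Y_2)$ under $\chi=0$, proves (9). □

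### C.2 Predicting the sum of a clique

From now on, $P$ is the law of the $k$ paths of one stationary block (1). Assume the hypotheses of Theorem 1.1, and take $k$ large in terms of $\varepsilon$. We may assume $D\ge1$. Since an estimator can ignore data, we may also take $T=k^{1-\varepsilon}/\alpha$, so that $k^{1-\varepsilon}\le T\le k^{2-\varepsilon}$.

Put $\lambda_n=1-\alpha+n\alpha\ge n\alpha$. The covariance of the block is

$$(1-\alpha)^{-1}\big(I-\alpha\lambda_k^{-1}\mathbf 1\mathbf 1^\top\big),$$

and its sum $s$ has variance $k/\lambda_k\le1/\alpha$.

Encode each path by its clock, its initial value, and the quantities (2) at its updates. Divide these real variables by their standard deviations, which do not depend on $\sigma$, and call the results $z_a$. Given $\sigma$, they are jointly Gaussian with unit variances.

Fix $S\subseteq[k]$ with $1\le m=|S|\le D+2\le3k^{\varepsilon/8}$. List the variables of $S$ chronologically, with the initial values first. Define

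$$\widehat z_a=\mathbb E[z_a\mid\sigma,\text{ earlier variables of }S],\qquad \beta_a=\operatorname{Var}(\widehat z_a\mid\sigma).$$

The initial values have pairwise correlation $-\varrho$, where $0\le\varrho\le1/(k-1)$. For one preceded by $j$ others,

$$\beta_a=\frac{j\varrho^2}{1-(j-1)\varrho}\le\frac{4m}{k^2}\le\alpha.$$

For an update, (2) gives $\beta_a\le\alpha^2\operatorname{Var}s\le\alpha$.

Let $R=[k]\setminus S$ and $\lambda=\lambda_{k-m}$. Let $K^R_{\tau,t}$ be the noiseless evolution on $\mathbb R^R$ with precision $\Theta_{RR}$, which uses only the clocks of $R$. Put

$$F(\tau,t)=\frac{\alpha^2}{\lambda}\mathbf 1^\top K^R_{\tau,t}\mathbf 1,\qquad \psi(t)=\sum_{\tau<t}F(\tau,t)^2,$$

where the sum runs over updates in $S$.

**Lemma C.2** (Predictable variance). *If $z_a$ is the variable of an update at time $t$, then $\beta_a\le4m/k^2+\psi(t)$.*

*Proof.* Condition on $\sigma$. By Lemma A.2, the past is a linear function of $x(t-)$ and the independent backward innovations $\xi^*_\tau$. We construct a shift of these Gaussian variables that leaves every past value in $S$ unchanged.

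Shift $x(t-)$ by $\mathbf 1_R/\lambda$ and follow the displacement $u$ backward. At an update of $j\in R$, leave the innovation unchanged, so that $u$ becomes $A_ju$. At an update $\tau$ of $i\in S$, shift the innovation by $(\Theta u)_i=\alpha\mathbf 1^\top u$. This leaves $u$ unchanged. Thus $u$ always vanishes on $S$.

The displacement at $\tau$ is the reverse-order product of the update matrices of $R$, applied to $\mathbf 1/\lambda$. By (5), that product is $\Theta_{RR}^{-1}(K^R_{\tau,t})^\top\Theta_{RR}$. Since $\mathbf 1$ is an eigenvector of $\Theta_{RR}$, the innovation shift equals $F(\tau,t)/\alpha$. Define

$$Z=\lambda^{-1}\mathbf 1_R^\top\Theta x(t-)+\alpha^{-1}\sum_{\tau<t}F(\tau,t)\,\xi^*_\tau,$$

again summing over updates in $S$. The covariance of $Z$ with a linear functional of the past equals the change in that functional under the shift. Hence $Z$ is independent of the past of $S$.

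We have $\lambda^{-1}\Theta\mathbf 1_R=\mathbf 1-(1-\alpha)\lambda^{-1}\mathbf 1_S$ and $\operatorname{Var}(\mathbf 1_S^\top x)\le m/(1-\alpha)$. By (2),

$$\beta_a\le\alpha^2\,\mathbb E[(s(t-)-Z)^2\mid\sigma]\le\alpha^2m/\lambda^2+\psi(t).$$

Finally, $\alpha/\lambda\le1/(k-m)\le2/k$. □

Put $\vartheta=k^{-\varepsilon/4}$. Call $\sigma$ *good* if every coordinate has at most $2T$ updates and, for every $S$ as above,

$$\sum_a\min\{1,\beta_a/\vartheta\}\le169\,m/\varepsilon. \tag{11}$$

A good schedule has at most $3k^3$ variables $z_a$ in total.

**Lemma C.3** (Good clocks). *The schedule is good with probability at least $1-k^{-40}$.*

*Proof.* Fix $S$ and put $p=\lceil42m\log k\rceil$. Its number of updates is at most $2mT$, except with probability $e^{-mT/3}\le e^{-p}$.

Since $\Theta_{RR}\mathbf 1=\lambda\mathbf 1$, Cauchy–Schwarz gives

$$F(\tau,t)^2\le\alpha^4|R|\lambda^{-4}\,\|\Theta_{RR}K^R_{\tau,t}\mathbf 1\|^2.$$

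The initial energy of $\mathbf 1$ is $|R|\lambda$. For fixed $\tau$, equation (6) therefore yields

$$\Big\|\int_\tau^TF(\tau,t)^2\,dt\Big\|_p\le\frac{p\alpha^4|R|^2}{\lambda^3}\le\frac{2p\alpha}k.$$

Condition on the clocks of $S$, which are independent of those of $R$. Minkowski's and Markov's inequalities show that, outside a further event of probability $e^{-p}$,

$$m\int_0^T\psi(t)\,dt\le\frac{4em^2pT\alpha}k=4em^2pk^{-\varepsilon}\le\vartheta^2. \tag{12}$$

Now condition instead on the clocks of $R$. The updates of $S$ form a rate-$m$ Poisson process for which $\psi$ is predictable. Let $X$ be the sum of $\min\{1,\psi(t)/\vartheta\}$ over these updates. Since $\vartheta^{-x}-1\le x/\vartheta$ on $[0,1]$, the Poisson exponential supermartingale gives

$$\mathbb E\Big[\vartheta^{-X}\exp\Big(-\frac m{\vartheta^2}\int_0^T\psi(t)\,dt\Big)\Big]\le1.$$

Thus the probability that (12) holds and $X>168m/\varepsilon$ is at most $ek^{-42m}$.

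The terms $4m/k^2$ contribute at most $12m^2T/(k^2\vartheta)\le108k^{-\varepsilon/2}\le1$ to the left side of (11). Lemma C.2 therefore proves (11) for $S$, except with probability $O(k^{-42m})$. Sum over the at most $k^m$ sets of each size $m$. □

### C.3 Densities and additive statistics

Let $\mu_0$ be the path law with a rate-one Poisson clock and independent standard Gaussian variables $z_a$. All densities below are positive, since the conditional Gaussian laws are nonsingular.

For a good schedule and $m\le2$, equation (11) and $\beta_a\le\alpha$ give

$$\sum_a\beta_a\le338\max\{\alpha,\vartheta\}/\varepsilon.$$

The conditional covariance $\Omega_S$ of the variables of $S$ has unit diagonal and determinant $\prod_a(1-\beta_a)$. Its eigenvalues $\omega$ consequently satisfy

$$\sum_\omega(\omega-1-\log\omega)\le2\sum_a\beta_a.$$

By choosing $c$ in Theorem 1.1 small enough, we can ensure

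$$\|\Omega_S-I\|_F\le c_0\qquad(\sigma\text{ good},\ |S|\le2) \tag{13}$$

for any prescribed universal constant $c_0>0$.

**Lemma C.4** (Density bounds). *With $P$-probability at least $1-k^{-33}$, every pair satisfies $L_2(Y_i,Y_j)\le k^{18}$, and every $S$ of size $m\le D+2$ satisfies $L_m(Y_S)\le k^{Cm/\varepsilon}$.*

*Proof.* *General sets.* Fix a good schedule. Write $z_a=\widehat z_a+\sqrt{1-\beta_a}\,g_a$, where the $g_a$ are independent standard Gaussians. Relative to independent standard variables, the conditional density of the variables of $S$ is $W_S=\prod_aW_a$, where

$$\begin{aligned}\log W_a&=-\tfrac12\log(1-\beta_a)+\tfrac12(z_a^2-g_a^2)\\&=-\tfrac12\log(1-\beta_a)+\tfrac12\widehat z_a^2+\sqrt{1-\beta_a}\,\widehat z_ag_a-\tfrac12\beta_ag_a^2.\end{aligned}$$

Except with probability $6k^{-41}$, all variables in the block satisfy $z_a^2\le88\log k$. Then $W_a\le2k^{44}$. By (11), at most $169m/\varepsilon$ indices have $\beta_a>\vartheta$, so their product is at most $k^{Cm/\varepsilon}$.

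The other indices have total predictable variance $b\le169m\vartheta/\varepsilon=o(1)$. Their sum of $\log W_a$ is a quadratic Gaussian polynomial with $L^2$ norm at most $3b+\sqrt b\le1$. Here we use orthogonality of the martingale differences $\widehat z_ag_a$. By Fact A.1, the sum is at most $Cm\log k$, except with probability $k^{-42m}$. Hence $W_S\le k^{Cm/\varepsilon}$.

To remove the conditioning, let $\overline W_S$ be the average of $W_S$ over the clocks outside $S$, with $Y_S$ fixed. It is the density of $Y_S$ with respect to $\mu_0^{\otimes m}$, so

$$L_m(Y_S)=W_S\cdot\frac{\overline W_S}{W_S}\cdot\prod_{i\in S}\frac{d\mu_0}{d\mu}(Y_i).$$

Each ratio has $P$-expectation one. By Markov's inequality, the first exceeds $k^{42m}$ with probability at most $k^{-42m}$. Each of the others exceeds $k^{42}$ with probability at most $k^{-42}$. A union bound proves the assertion for general sets, with total failure probability at most $2k^{-40}$.

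*Pairs.* Let $U,V$ be centered Gaussian laws, and let $\omega$ range over the eigenvalues of the covariance of $U$ relative to that of $V$. If all $\omega<3/2$, then

$$\int(dU/dV)^3\,dV=\prod_\omega\omega^{-1}(3-2\omega)^{-1/2}.$$

Near one, each factor is $1+O((\omega-1)^2)$. If both covariances are within $2c_0$ of $I$ in Frobenius norm and $c_0$ is small, Hölder's inequality therefore gives $U(A)\le2V(A)^{2/3}$ for every event $A$.

Form $\sigma'$ from $\sigma$ by keeping $\sigma_1$ and resampling the other clocks. Form $\sigma''$ by keeping $\sigma_2$ and independently resampling the others. When all three schedules are good, (13) lets us compare

$$U=\operatorname{Law}(Y_1,Y_2\mid\sigma),\qquad V=\operatorname{Law}(Y_1\mid\sigma')\otimes\operatorname{Law}(Y_2\mid\sigma'').$$

The schedules $\sigma'$ and $\sigma''$ are independent, so the average of $V$ is $\mu^{\otimes2}$. Jensen's inequality gives

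$$P((Y_1,Y_2)\in A)\le3k^{-40}+2\mu^{\otimes2}(A)^{2/3}.$$

Take $A=\{L_2>k^{18}\}$ and call the left side $x$. Then $\mu^{\otimes2}(A)\le k^{-18}x$, so $x\le\max\{6k^{-40},64k^{-36}\}$. A union bound over pairs finishes the proof. □

**Lemma C.5** (Additive statistics fluctuate). *Every bounded $g$ satisfies*

$$\operatorname{Var}_\mu g\le k^9\operatorname{Var}_Pg^++k^{-38}\|g\|_\infty^2.$$

*Proof.* Put $v=\operatorname{Var}_Pg^+$. Fix a good schedule, and collect the initial and updated coordinate values into a Gaussian vector of dimension $n\le3k^3$. Its precision is the quadratic form

$$x(0)^\top\Theta x(0)+\sum_\tau(\Theta x(\tau))_{i_\tau}^2,$$

which has trace at most $nk$. Its covariance has trace at most $2n$. Lemma A.4 thus applies to the $k$ paths with $\gamma=1/(18k^7)$.

Let $m_\sigma$ and $v_\sigma$ be the conditional mean and variance of $g(Y_1)$. The law of total variance gives

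$$\mathbb E[v_\sigma\mathbf 1\{\sigma\text{ good}\}]\le v/\gamma.$$

Again let $\sigma'$ keep $\sigma_1$ and resample the other clocks. If both schedules are good, (13) and Pinsker's inequality show that their conditional laws of $Y_1$ have a common part of mass at least $1/2$. Integrating $(m_\sigma-m_{\sigma'})^2\le2(g-m_\sigma)^2+2(g-m_{\sigma'})^2$ over that part gives

$$(m_\sigma-m_{\sigma'})^2\le4(v_\sigma+v_{\sigma'}).$$

Put $\bar g(Y_1)=\mathbb E[g(Y_1)\mid\sigma_1]$ and $t=\mathbb E_\mu(g-\bar g)^2$. Then

$$t=\tfrac12\mathbb E\big[v_\sigma+v_{\sigma'}+(m_\sigma-m_{\sigma'})^2\big]\le5v/\gamma+4k^{-40}\|g\|_\infty^2.$$

The variables $\bar g(Y_i)$ depend on independent clocks. Hence $k\operatorname{Var}\bar g=\operatorname{Var}\bar g^+\le2v+2k^2t$. We conclude that

$$\operatorname{Var}g=\operatorname{Var}\bar g+t\le2v/k+3kt,$$

which gives the claim for large $k$. □

### C.4 Truncation and completion

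**Lemma C.6.** *There is a permutation-invariant event $\mathcal G$ with $P(\mathcal G^c)\le5k^{-32}$ such that $P'=P(\cdot\mid\mathcal G)$ satisfies the density and variance assumptions of Proposition C.1 with $M=k^{C/\varepsilon}$.*

*Proof.* Let $\mathcal G_0$ be the event in Lemma C.4, and put

$$A=\{y:P(\mathcal G_0\mid Y_1=y)<3/4\},\qquad \mathcal G=\mathcal G_0\cap\{Y_i\notin A\text{ for all }i\}.$$

Markov's inequality gives $\mu(A)\le4k^{-33}$, so $P(\mathcal G^c)\le5k^{-32}$. For $y\notin A$, the pair-density bound in $\mathcal G_0$ gives

$$P(\mathcal G\mid Y_1=y)\ge3/4-k\cdot k^{18}\mu(A)\ge1/2.$$

Thus the marginal $\mu'$ of $P'$ vanishes on $A$ and lies between $\mu/2$ and $2\mu$ elsewhere. The densities of $P'$ relative to powers of $\mu'$ satisfy

$$L'_m\le2^{m+1}k^{Cm/\varepsilon},\qquad L'_2\le8k^{18}.$$

On the mean-zero subspace of $L^2(\mu')$, the covariance operator of additive statistics is $V'=k(I+(k-1)\mathsf R)$. Here $\mathsf R$ is the compact self-adjoint operator with kernel $L'_2$. If $V'\succeq(k/2)I$, we are done.

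Otherwise, the bottom of the spectrum is attained by a unit eigenfunction $g$ whose $\mathsf R$-eigenvalue has magnitude at least $1/(2k)$. Jensen's inequality gives $|\mathsf Rg|^2\le8k^{18}$, so $\|g\|_\infty^2\le32k^{20}$. Extend $g$ by zero on $A$. Then $\operatorname{Var}_\mu g\ge1/2$, while

$$\operatorname{Var}_Pg^+\le\operatorname{Var}_{P'}g^++P(\mathcal G^c)\,k^2\|g\|_\infty^2\le\operatorname{Var}_{P'}g^++160k^{-10}.$$

Lemma C.5 now gives $\operatorname{Var}_{P'}g^+\ge k^{-9}/4$. Hence $V'\succeq(k^{-9}/4)I$. □

*Proof of Theorem 1.1.* Call a block *regular* if its paths satisfy $\mathcal G$. Condition on the vertex sets and paths of all the other blocks. What remains is the hidden-partition model of $P'$, with some number $q'$ of blocks. The restriction of $f$ still has coordinate degree at most $D$.

Choose the constant $C$ in the theorem so that $q=d/k\ge2M^{15}$. Whenever vertices 1 and 2 lie in regular blocks and $q'\ge q/2$, Proposition C.1 applies conditionally. Discarding the nonnegative error in all other cases gives

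$$\mathbb E(f-\chi)^2\ge\Big(1-\frac{64M^4}q\Big)\,\mathbb P\big(\chi=1,\text{ the block of }1\text{ is regular},\ q'\ge q/2\big).$$

Given the partition, each block is irregular with probability $\eta\le5k^{-32}$. Markov's inequality bounds the conditional probability of $q'<q/2$ by $2\eta$. The right side is therefore at least

$$(1-64M^4/q)(1-3\eta)\,\mathbb E\chi\ge(1-1/k)\,\mathbb E\chi^2.\qquad\square$$

## D LEAST SQUARES OVER PARTITIONS

*Proof of Theorem 1.2.* Fix an incorrect partition with precision $\Theta'$, and put $\Delta=\Theta'-\Theta$.

*Counting alternatives.* Call a vertex *moved* if its true and proposed blocks share at most $k/2$ vertices. Let $n$ be the number of moved vertices. Two majorities of one block must intersect, so the two partitions agree on the unmoved vertices. In particular, $n\ge1$. The proposed partition is determined by listing each moved vertex together with the smallest member of its proposed block. There are thus at most $d^{2n}$ alternatives with $n$ moved vertices.

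In the rest of the proof, neighbors refer to the graph of nonzero entries of $\Delta$. These entries are $\pm\alpha$. Every vertex has at most $2k$ neighbors, and every moved vertex has at least $k$.

*Comparing residuals.* Put $h_\tau=(\Delta x(\tau-))_{i_\tau}$. Since $\Delta$ has zero diagonal,

$$\mathcal R(\Theta')-\mathcal R(\Theta)=\sum_\tau(2\xi_\tau h_\tau+h_\tau^2).$$

The variable $\exp(-\frac12\sum\xi_\tau h_\tau-\frac18\sum h_\tau^2)$ has expectation one. Markov's inequality and Cauchy–Schwarz give

$$\mathbb P\big(\mathcal R(\Theta')\le\mathcal R(\Theta)\big)\le\mathbb Ee^{-(\mathcal R(\Theta')-\mathcal R(\Theta))/8}\le\big(\mathbb Ee^{-\sum h_\tau^2/8}\big)^{1/2}. \tag{14}$$

*Finding fresh noise.* At any time, the *source* of a moved vertex is the latest update among its neighbors. Call the vertex *ready* if its source exists and has not been used. When a ready vertex updates, count that update and mark its source as used. Let $N_t$ be the count by time $t$. It depends only on the clocks.

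At a counted update, $h_\tau$ equals $\pm\alpha$ times the innovation of its source, plus a quantity determined before that source. The sources are distinct. For standard Gaussian $\xi$ and any $b$,

$$\mathbb Ee^{-(b+\alpha\xi)^2/8}\le(1+\alpha^2/4)^{-1/2}\le e^{-\alpha^2/10}.$$

Integrating the sources from last to first gives

$$\mathbb E\big[e^{-\sum h_\tau^2/8}\mid\sigma\big]\le e^{-\alpha^2N_T/10}. \tag{15}$$

*Counting sources.* Let $U_t\le n$ be the number of ready vertices, and put $Z_t=2N_t+U_t/(2k)$. Using a source removes at most $2k$ ready vertices. An update of $j$ also makes all its moved neighbors ready. It therefore increases $Z$ by at least

$$\mathbf 1\{j\text{ is ready}\}+\frac{\#\{\text{moved neighbors of }j\text{ that are not ready}\}}{2k}.$$

These lower bounds lie in $[0,2]$, and their sum over $j$ is at least $U_t+(n-U_t)/2\ge n/2$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, we obtain $\mathbb Ee^{-\theta Z_T}\le e^{-\theta nT/4}$ for $0\le\theta\le1/2$.

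Take $\theta=\alpha^2/20$ and use $N_T\ge(Z_T-n)/2$. By (14) and (15), the total failure probability is at most

$$\sum_{n\ge1}d^{2n}\exp\Big(-\frac{\alpha^2n(T/4-1)}{40}\Big).$$

This is at most $\delta$ when $T\ge C\alpha^{-2}\log(d/\delta)$. □

## E PROOF OF THE POLYNOMIAL-TIME GUARANTEE

Suppose each coordinate $x_i$ is multiplied by $a_i>0$. By induction over the rounds of Algorithm 2, this multiplies $v_i$ by $a_i^2$, $B_{ji}$ by $a_i/a_j$, and both $Q_{ij}$ and $S_{ij}$ by $a_ia_j$. The sets $\widehat E$ are unchanged. The rescaled trajectory is a stationary Glauber trajectory of the rescaled model, so we may assume $\Theta_{ii}=1$.

### E.1 Concentration without mixing

**Lemma E.1.** *Suppose $w\le1$, $wT\ge1$, and $p\ge2+\log(T/w)$ is an integer. Put $\zeta=Cp^6/\sqrt{wT}$. For fixed $u\in[0,w]$, the error $\Xi=\widehat\Gamma(u)-\Gamma(u)$ satisfies*

$$\|(\Theta\Xi\Theta)_{ij}\|_p\le\zeta,\qquad \|(\Xi\Theta)_{ij}\|_p\le w\zeta,\qquad \|\Xi_{ii}\|_p\le w\zeta$$

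*for all $i,j$, and $\|\Xi_{ij}\|_p\le w^2\zeta$ for $i\ne j$. Also $\|v_i-1\|_p\le\zeta$.*

*Proof.* Each matrix entry is the centered version of $(2n)^{-1}\sum_bU_bV_b$. Each of $U_b,V_b$ is one of the variables

$$(\Theta y_b(u))_l=r_l(bw+u)-r_l(bw),\qquad (y_b(u))_l=\sum_\tau\big(r_l(\tau)-r_l(\tau-)\big),$$

where $l\in\{i,j\}$ and the sum runs over updates of $l$ in $(bw,bw+u]$.

Call a window *active* if every coordinate appearing in a factor of the second kind updates in it. Only active windows contribute. Windows are independently active with probability at most $\pi$, where $\pi=1,w,w,w^2$ in the four respective cases. We must bound the error by $\pi\zeta$.

*Clock-dependent quantities.* Let $N$ count the active windows, and let $N_{\max}$ be the largest number starting in one interval $[t,t+1)$ with $t$ an integer. Let $\nu$ be the largest number of residual terms in any $U_b$ or $V_b$.

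Let $H$ be the maximum of $\sup_{s\ge0}(1+s)\mathcal E(K_{t,t+s}e_l)$ over $l\in\{i,j\}$ and over the following times $t$: those of the form $bw$ or $bw+u$, and the updates of $l$ up to $T$.

Moments of order $p$ absorb maxima over $O(n)$ variables. For update times, use the strong Markov property and their expected count $T$. Fact A.1 and (7) therefore give

$$\|N\|_{8p}\lesssim pn\pi,\qquad \|N_{\max}\|_{8p}\lesssim p\pi/w^2,\qquad \|\nu\|_{8p}\lesssim p,\qquad \|H\|_{8p}\lesssim p^2.$$

Here we used $n\pi\ge1/2$ and $1+\pi/w\le2\pi/w^2$.

*Gaussian fluctuations.* For $t\le t'$, Lemma A.2 and (5) imply

$$\operatorname{Cov}(r_l(t),r_{l'}(t')\mid\sigma)^2\le\mathcal E(K_{t,t'}e_l).$$

The corresponding bound holds with a left limit at $t'$. A term $r_l(\tau-)$ is uncorrelated with all later terms. Hence every conditional covariance between a factor from window $b$ and one from window $b'$ has square at most $2\nu^4H/(1+|b-b'|w)$. Wick's formula gives

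$$\operatorname{Var}\Big(\sum_bU_bV_b\Bigm|\sigma\Big)\lesssim\nu^4H\sum_{b,b'\text{ active}}\frac1{1+|b-b'|w}\lesssim\nu^4HNN_{\max}\log(2T).$$

By Hölder's inequality, this has $L^p$ norm $O(p^9n\pi^2/w^2)$. Applying Fact A.1 conditionally, the deviation of $\sum_bU_bV_b$ from its conditional mean has $L^p$ norm $O(p^6\sqrt n\,\pi/w)$.

*Clock fluctuations.* Given all clocks, every window starts with law $\mathcal N(0,\Theta^{-1})$. Thus $m_b=\mathbb E[U_bV_b\mid\sigma]$ depends only on the clocks in window $b$, and these variables are independent. They vanish on inactive windows and satisfy $|m_b|\le\nu^2$. Fact A.1 gives

$$\Big\|\sum_b(m_b-\mathbb Em_b)\Big\|_p\lesssim p^3\sqrt{n\pi}\le p^3\sqrt n\,\pi/w.$$

Add the two bounds and divide by $2n\asymp T/w$.

*Conditional variances.* Let $N_i$ count the updates of $i$. Given $\sigma$, its jumps $\xi_\tau-\xi^*_\tau$ are jointly Gaussian, each with variance two. Both $(\xi_\tau)$ and $(\xi^*_\tau)$ are standard Gaussian vectors, so the covariance of the jumps is at most $4I$.

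The sum of squared jumps therefore has conditional mean $2N_i$ and conditional variance at most $32N_i$. Apply Fact A.1 to this sum and to the compensated count $N_i-T$. The result is $\|v_i-1\|_p\lesssim p^2/\sqrt T$. □

### E.2 Contraction and graph recovery

*Proof of Theorem 1.3.* We may assume $k\le d$. Take $p=\lceil C_1\log(2dT/(\alpha\delta))\rceil$ for a large universal $C_1$. The stated observation time can be chosen to satisfy

$$T\ge C_2\,p^{12}(k/\alpha+\alpha^{-2}),$$

with $C_2$ as large a universal constant as needed. Every round has $\rho>\alpha/2$ and $1/w\le1+64k\rho$. Its value of $\zeta$ is therefore at most $c\rho$, for as small a universal $c$ as we wish.

Both $\phi$ and $\phi'$ vanish at $0$ and $w$. Integration by parts gives

$$\overline G_m:=\mathbb EG_m=\int_0^w\phi(u)\,\Gamma^{(m)}(u)\,du.$$

Thus (4) holds with $\overline G_0,\overline G_1,\overline G_2$ in place of $\Gamma,\Gamma',\Gamma''$, and $0\preceq\overline G_0\preceq wI$.

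Put $\Xi_m=G_m-\overline G_m$. Since $\int|\phi^{(m)}|\lesssim w^{-m}$, Minkowski's inequality shows that $\Xi_m$ satisfies the matrix bounds of Lemma E.1 multiplied by $Cw^{-m}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all these bounds hold for the absolute values of the entries, up to a universal factor, in every round. On the same event, $|v_i-1|\lesssim\zeta$. This event does not involve $B$, so the same trajectory can be used in all rounds.

We prove by induction that, at the start of round $\rho$, the matrix $\Delta=B-\Theta$ is supported on the true edges and has entries bounded by $\rho$. This holds initially because $|\Theta_{ij}|<1$ for $i\ne j$.

Under this hypothesis, each column of $\Delta$ has $\ell_1$ norm at most $k\rho\le1/w$. For $i\ne j$, separating diagonal from off-diagonal entries gives

$$\begin{aligned}|(\Theta\Xi_0\Theta+\Theta\Xi_1+\Xi_1\Theta+\Xi_2)_{ij}|&\lesssim\zeta,\\ |(\Delta^\top(\Xi_0\Theta+\Xi_1))_{ij}|&\lesssim k\rho w\zeta+\rho\zeta\lesssim\zeta,\\ |(\Delta^\top\Xi_0\Delta)_{ij}|&\lesssim k^2\rho^2w^2\zeta+k\rho^2w\zeta\lesssim\zeta.\end{aligned}$$

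These terms, together with the transpose of the second, make up the sampling error in $Q_{ij}$. Since $|B_{ij}|\le2$, equation (4) yields

$$|S_{ij}-\Theta_{ij}|\le|(\Delta^\top\overline G_0\Delta)_{ij}|+C\zeta\le wk\rho^2+C\zeta\le\rho/32.$$

For small enough $c$, both $S_{ij}/\sqrt{v_iv_j}$ and $S_{ij}/v_j$ are within $\rho/8$ of $\Theta_{ij}$.

Every nonedge is therefore rejected. Every rejected edge has $|\Theta_{ij}|\le3\rho/8$, and every accepted entry has error at most $\rho/8$. This proves the induction hypothesis for $\rho/2$. In the last round $\rho\le\alpha$, so no edge is rejected and $\widehat E$ is the true graph. □

**Remark E.2.** In the clique-partition model, $B=I$ already satisfies the induction hypothesis with $\rho=\alpha$. A single round at this value suffices, and its decision about $\{i,j\}$ reads only $Y_i$ and $Y_j$. For $\alpha\ge1/k$, coordinate degree two thus succeeds at time $\widetilde O(k/\alpha)$, while Theorem 1.1 shows that coordinate degree $k^{\varepsilon/8}$ fails at time $k^{1-\varepsilon}/\alpha$.
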